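# ON THE LIMITS OF CONSISTENCY IN POWER DIVERGENCE FOR HISTOGRAM ESTIMATES OF DISTRIBUTIONS ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

Let the density of $P$ be bounded away from zero and infinity on a convex body $K\subset[0,1]^d$ and vanish elsewhere. Let $P_k$ be obtained by averaging it over $k^d$ congruent cubes. We prove that the power divergence $I_{d+2}(P,P_k)$ tends to zero if and only if $K$ is a polytope with rational vertices. The order $d+2$ is sharp: the critical orders of convex bodies form exactly the set $[2,d+2]\cup\{\infty\}$. Unless $K$ is a rational polytope, the Barron estimate is also inconsistent in $I_{d+2}$, provided that $k=k_n$ takes all large integer values and $k_n^{d+1}=O(n)$. If $d\ge2$ and a piece of $\partial K$ is $C^2$ with positive curvature, then already $I_{2d/(d-1)}(P,P_k)$ stays away from zero along every subsequence. This order is sharp for $d\ge3$.

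Keywords: Barron estimates, Power divergences, Inconsistency, Convex bodies, Diophantine approximation

AMS Classification: 62G07, 62G20, 62B10, 11H06

## 1 Introduction, notation and auxiliary results

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $[0,1]^d$ with density $p$ with respect to the Lebesgue measure $Q$. The error of an approximation $\bar P$ with density $\bar p$ is measured by the Csiszár divergence
$$D_\phi(P,\bar P)=\int\bar p\,\phi(p/\bar p)\,dQ .$$
Here $\phi$ is finite and convex on $(0,\infty)$, $\phi(1)=0$, $\phi(0)=\phi(0+)$, and the integrand is zero where $p=\bar p=0$. The power divergence $I_a$ corresponds to the nonnegative function
$$\phi_a(t)=\frac{t^a-1-a(t-1)}{a(a-1)} .$$
We consider only $a\ge2$. Thus $2I_2$ is the $\chi^2$-divergence.

Let $\mathcal P_k$ be the partition of $[0,1]^d$ into $m=k^d$ congruent cubes, called cells, and let $Y_A$ be the number of observations in a cell $A$. The histogram approximation $P_k$ and the *Barron estimate* $\widetilde P_n$ have on $A$ the densities
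$$p_k=mP(A),\qquad \widetilde p_n=\frac{m(Y_A+1)}{n+m}.$$
For the estimate we always assume $k=k_n\to\infty$ and $m_n/n\to0$, where $m_n=k_n^d$.

Barron et al. (1992) proved consistency of $\widetilde P_n$ in information divergence. Györfi et al. (1998) treated the $\chi^2$-divergence and showed by an example that the convergence of the bias,
$$D_\phi(P,P_k)\to0, \tag{1}$$
can fail for nested partitions. Berlinet et al. (1998) studied functions $\phi$ of at most quadratic growth. Hobza admitted arbitrary polynomial growth, but only for *reduced* divergences, which compare the cell probabilities. He assumed that, for some $\beta\ge1$,
$$\min_A P(A)\ge c\,m_n^{-\beta},\qquad m_n^{1+\beta}/n\to0. \tag{2}$$
He also singled out (1) as a problem in itself, and approached it on the line through $I_3$ and through what he called $(P,Q)$-approximating partitions. Later work on finite alphabets, such as Kamath et al. (2015), bears on the reduced error and not on (1).

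We ask how far these results extend to unreduced divergences. A convex body $K\subset[0,1]^d$ is a compact convex set with interior points. Call $P$ *nearly uniform on $K$* if $p$ lies between two positive constants on $K$ and vanishes elsewhere. For such $P$ the $\chi^2$-bias always tends to zero, and all $I_a(P,Q)$ are finite. Nevertheless (1) meets an arithmetic obstruction, summarized in Table 1, which to our knowledge has not been described before.

| Body $K$ | Behaviour of $I_a(P,P_k)$ | Order is sharp for |
|---|---|---|
| Rational polytope | tends to $0$ for all $a$ | – |
| Any other body | $\limsup>0$ for $a\ge d+2$ | all $d$ |
| With a positively curved $C^2$ piece, $d\ge2$ | $\liminf>0$ for $a\ge 2d/(d-1)$ | $d\ge3$ |

Table 1: The bias for nearly uniform $P$. The first two rows are proved in Section 2, the third in the Appendix.

The letters $c,C$ denote positive constants independent of $k$ and $n$, and $\asymp$ means that the ratio lies between two such constants. We write $|\cdot|$ for length or volume, $\{t\}$ for the fractional part and $\|t\|$ for the distance to the nearest integer. The relation $Z_n=\Omega_P(b_n)$ means $b_n/Z_n=O_P(1)$.

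Put $u(A)=|A\cap K|/|A|$, and let $\mathcal B_k$ be the set of cells with $0<u(A)<1$. These cells meet $\partial K$, so there are $O(k^{d-1})$ of them. Define
$$S_k(a)=k^{-d}\sum_{A\in\mathcal B_k}u(A)^{2-a},\qquad a^*(K)=\sup\{a\ge2:\ S_k(a)\to0\}.$$
The sum $S_k(a)$ is nondecreasing in $a$, and $S_k(2)=O(1/k)$. We call $a^*(K)$ the *critical order* of $K$.

**Proposition 1** *If $P$ is nearly uniform on $K$, then*
$$cS_k(a)-o(1)\le I_a(P,P_k)\le CS_k(a)+o(1), \tag{3}$$
$$\mathsf E\,I_a(P,\widetilde P_n)\le \frac Cm\sum_{A\in\mathcal B_k}\max\{u(A),m/n\}^{2-a}+o(1). \tag{4}$$

**Proof.** For $x\ge0$, $y>0$ and $T\ge2$,
$$y\,\phi_a(x/y)\le C_T|x-y|+x^ay^{1-a}\,\mathbf 1\{x>Ty\}. \tag{5}$$
Take $x=p$, and $y=p_k$ or $y=\widetilde p_n$. The first term contributes $o(1)$, because $\int|p-p_k|\,dQ\to0$ and $\mathsf E\int|\widetilde p_n-p_k|\,dQ\le\sqrt{m/n}+2m/n$.

Hobza's Lemma 8 states that $\mathsf E(Y_A+1)^{-j}\le j!\,((n+1)P(A))^{-j}$ for $j\in\mathbb N$. Combining it with Jensen's inequality and $\widetilde p_n\ge m/(2n)$, we get on $A$, for each $s>0$,
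$$\mathsf E\,\widetilde p_n^{\,-s}\le C\max\{u(A),m/n\}^{-s}.$$
Also $p_k\asymp u(A)$.

The second term of (5) vanishes if $u(A)=0$. If $u(A)=1$, bound it by $x^{a+1}y^{-a}/T$, so that these cells contribute at most $C/T$ in expectation. The cells of $\mathcal B_k$ contribute at most the sums in (3) and (4). Letting $T\to\infty$ proves the upper bounds. The lower bound follows by integrating $\phi_a(t)\ge ct^a-C$ over the cells of $\mathcal B_k$. □

We shall use three classical facts (see Cassels (1959) and Schmidt (1980)).

**(A)** (Minkowski) A convex body in $\mathbb R^N$, symmetric about $0$ and with no nonzero integer point in its interior, has volume at most $2^N$.

**(B)** (Mahler) For all $N$ and $\varepsilon>0$ there is $R$ with the following property. If a lattice $\Lambda\subset\mathbb R^N$ of determinant 1 has no nonzero vector shorter than $\varepsilon$, then every ball of radius $R$ meets both $\Lambda$ and its dual $\Lambda^*$. Indeed, such lattices have uniformly bounded bases, and hence bounded dual bases.

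**(C)** (Dirichlet, Perron) For every $\xi\in\mathbb R^d$, the distance from $k\xi$ to $\mathbb Z^d$ tends to zero along a subsequence. On the other hand, there is $\xi\in(0,1)^d$ with
$$|k\xi-z|\ge ck^{-1/d}\qquad\text{for all }k\ge1,\ z\in\mathbb Z^d. \tag{6}$$

Finally, let $A=x+[0,1/k]^d$ be the cell with *lower corner* $x$. Suppose that $K\cap A$ is given by $L\ge0$, where $L(x)-L(x+y)\asymp y_1+\dots+y_d$ for $y\in[0,1/k]^d$. Comparison with two simplices shows that $u(A)>0$ if and only if $L(x)>0$, and then
$$u(A)\asymp\min\{1,kL(x)\}^d. \tag{7}$$

## 2 Main results

The lower bounds hold for a wider class than the nearly uniform distributions.

**$K$-assumptions**

The density $p$ lies between two positive constants on a convex body $K\subset[0,1]^d$, and $p(x)\le C\operatorname{dist}(x,K)^d$ outside $K$.

**Theorem 1** *(i) Let $P$ satisfy the $K$-assumptions, where $K$ is not a polytope with rational vertices. There is an infinite set $\mathcal K\subset\mathbb N$ such that, for every $a\ge d+2$,*
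$$I_a(P,P_k)\ge c\,k^{a-d-2}\qquad\text{for all large }k\in\mathcal K .$$
*If $k_n$ takes all large integer values and $k_n^{d+1}=O(n)$, then $I_a(P,\widetilde P_n)=\Omega_P(k_n^{a-d-2})$ along those $n$ for which $k_n\in\mathcal K$. In particular, $\widetilde P_n$ is not consistent in $I_{d+2}$.*

*(ii) Let $P$ be nearly uniform on a polytope with rational vertices. Then (1) holds whenever $\phi(0)<\infty$, and $\mathsf E\,I_a(P,\widetilde P_n)\to0$ for every $a$.*

Both the order $d+2$ and the condition $k_n^{d+1}=O(n)$ are sharp.

**Theorem 2** *The critical orders of convex bodies in $[0,1]^d$ form exactly the set $[2,d+2]\cup\{\infty\}$. Moreover, there is a body $K$ with $a^*(K)=d+2$ such that every $P$ nearly uniform on $K$ satisfies $\mathsf E\,I_a(P,\widetilde P_n)\to0$ for all $a<d+2$, and also for $a=d+2$ if $k_n^{d+1}/n\to\infty$.*

**Remark 1** For $d=1$ the decisive divergence is $I_3$, the one used by Hobza. If $P$ is uniform on $[0,\theta]$ with $\theta$ irrational, then
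$$6I_3(P,P_k)=\frac1{k\theta}\Big(\frac1{\{k\theta\}}-\{k\theta\}\Big),$$
and nonconvergence reduces to the classical fact that $\{k\theta\}<1/k$ infinitely often. By his Lemma 11, the partitions $\mathcal P_k$ are then not $(P,Q)$-approximating. So the hypothesis $p\ge\gamma>0$ of his Proposition 4 cannot be restricted to the support of $P$.

**Remark 2** The word "reduced" cannot be removed from Hobza's Theorems 1 and 2. Let $p$ be proportional to $\mathbf 1_K+\operatorname{dist}(\cdot,K)^d$. In any cell, either the concentric cube of half the side lies in $K$, or that cube contains a point outside $K$. In the second case, separation gives a ball of radius $1/(16k)$ in the cell at distance at least $1/(16k)$ from $K$. Hence $P(A)\ge cm^{-2}$, and (2) holds with $\beta=2$ if $m_n^3/n\to0$. His results then give consistency in every expected reduced $I_a$, while Theorem 1(i) applies to the unreduced error under its conditions on $K$ and $k_n$.

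**Remark 3** Our lower bounds concern $P_k$ and the Barron estimate on cubic partitions. They are not claims about all estimators.

We first show that cells with a small positive $u(A)$ force a large error. Then we find such cells in every body other than a rational polytope. Finally we construct bodies in which they are as rare as possible.

**Lemma 1** *Let $P$ satisfy the $K$-assumptions. Suppose that for each $k$ in an infinite set $\mathcal K$ there are $J_k\ge1$ cells with $u(A)\asymp v_k$, where $k^{-d}\le v_k\to0$. Put $b_k=J_kk^{-d}v_k^{2-a}$. Then $I_a(P,P_k)\ge cb_k$ for large $k\in\mathcal K$. Along any sequence of sample sizes with $k_n\in\mathcal K$ and $m_n/n=O(v_{k_n})$, we have $I_a(P,\widetilde P_n)=\Omega_P(b_{k_n})$.*

**Proof.** Each of these cells meets $K$, so $p\le Ck^{-d}$ on $A\setminus K$. Thus $p_k\le Cv_k$ and $\mathsf E\,\widetilde p_n\le p_k+m/n\le Cv_k$ on $A$.

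If $\bar p\le Mv_k$ on $A$ with $M$ fixed, then $p/\bar p\ge2$ on $A\cap K$ for large $k$. Since $\phi_a(t)\ge ct^a$ for $t\ge2$, the cell contributes at least $ck^{-d}v_k(Mv_k)^{1-a}$ to $I_a(P,\bar P)$. This proves the first claim.

By Markov's inequality, with probability at least $1-\varepsilon$ the average of $\widetilde p_n$ over the $J_k$ cells is at most $Cv_k/\varepsilon$. In that event $\widetilde p_n\le2Cv_k/\varepsilon$ on at least half of them, which proves the second claim. □

To treat all $k$ together, consider the cone
$$\Gamma=\{(t,tx):\ t\ge0,\ x\in K\}\subset\mathbb R^{d+1}.$$
Let $Z$ be the set of integer points in its interior. Let $Z_0$ consist of the points of $Z$ that are not midpoints of two distinct points of $Z$. The next lemma is in the spirit of Thurston's (1986) theorem that integer-valued norms are polyhedral. Dirichlet's theorem is used for a related purpose by Dadush et al. (2010).

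**Lemma 2** *If $Z_0$ is finite, then $K$ is a polytope with rational vertices.*

**Proof.** Let $\nu$ be a unit vector with $\nu\cdot w>0$ on $\Gamma\setminus\{0\}$. The minimum of $\nu\cdot w$ over $Z$ is attained on a finite set, and any extreme point of that set belongs to $Z_0$. With $\gamma=\operatorname{dist}(Z_0,\partial\Gamma)>0$ we therefore have
$$\nu\cdot w\ge\gamma\qquad\text{for all }w\in Z. \tag{8}$$
By continuity, (8) holds for every unit $\nu$ that is nonnegative on $\Gamma$.

Let $x\in\partial K$ have a unique supporting hyperplane, and put $e=(1,x)$. There is then exactly one unit vector $\nu$ that is nonnegative on $\Gamma$ and has $\nu\cdot e=0$. Take any $y\in\mathbb Z^{d+1}$ with $\nu\cdot y>0$. The line $y+\mathbb Re$ meets the interior of $\Gamma$. Otherwise a separating functional would be a positive multiple of $\nu$ and nonpositive at $y$. Since $e\in\Gamma$, the cone contains a ball of fixed radius about $y+te$ for all large $t$.

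By (C), there are $t_j\to\infty$ and $w_j\in\mathbb Z^{d+1}$ with $|w_j-t_je|\to0$. Then $y+w_j\in Z$ for large $j$, and (8) gives $\nu\cdot y\ge\gamma$ in the limit. Hence the group $\nu\cdot\mathbb Z^{d+1}$ equals $\lambda\mathbb Z$ with $\lambda\ge\gamma$. So $\nu/\lambda$ is an integer vector of length at most $1/\gamma$, and there are only finitely many of these.

A convex body is the intersection of its supporting half-spaces at the points with a unique supporting hyperplane (Rockafellar (1970), Theorem 18.8). Thus $K$ is a finite intersection of rational half-spaces. □

Applying Minkowski's theorem to a set intersected with its reflection is an idea of Macbeath (1952). The comparison of such sets with caps is also classical; see Bárány (2008).

**Lemma 3** *If $(k,z)\in Z_0$, then one of the $2^d$ unit lattice cubes $O$ with a vertex at $0$ satisfies $|(kK-z)\cap O|\le\kappa/k$, where $\kappa=(d+1)(2d)^d$.*

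**Proof.** Put $w=(k,z)$, $B=kK-z$ and $M=B\cap(-B)$. The body $(\Gamma-w)\cap(w-\Gamma)$ has no nonzero integer point in its interior. It contains $\pm w$ and $\{0\}\times M$, and hence a double cone of volume $2k|M|/(d+1)$. By (A),
$$|M|\le(d+1)2^d/k .$$

We claim that $0$ is not in the convex hull of $B\setminus dM$. Otherwise Carathéodory's theorem gives a convex combination $0=\sum_{i=0}^d\lambda_ix_i$ with $x_i\in B\setminus dM$ and $1/(d+1)\le\lambda_0<1$. Then $-\lambda_0x_0/(1-\lambda_0)\in B$. Since $0\in B$, it follows that $\pm x_0/d\in B$, so $x_0\in dM$, a contradiction.

Consequently $B\cap\{x:\nu\cdot x>0\}\subset dM$ for some $\nu\ne0$. This half-space contains the interior of one of the cubes $O$, and then $|B\cap O|\le d^d|M|$. □

**Proof of Theorem 1.** (i) Take $(k,z)\in Z_0$, and $B,O$ as in Lemma 3. For $j\in\mathbb N$, the cube $A_j=(jz+O)/(jk)$ is a cell of $\mathcal P_{jk}$ with $u(A_j)=u_j:=|jB\cap O|$. We have $ku_1\le\kappa$ and $u_{2j}\le2^du_j$. Also $u_j\to1$, because $0$ is interior to $B$. The least power of two $j$ with $jku_j>\kappa$ therefore satisfies
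$$\frac{\kappa}{jk}<u_j\le\frac{2^{d+1}\kappa}{jk}.$$
By Lemma 2 the set $Z_0$ is infinite, and it has finitely many points for each $k$. So the numbers $jk$ form an infinite set $\mathcal K$. Apply Lemma 1 with $J_k=1$ and $v_k=1/k$.

(ii) The polytopes $k(A\cap K)$ are defined by a fixed integer matrix and integer right-hand sides. By Cramer's rule their vertices lie in $D^{-1}\mathbb Z^d$ for a fixed integer $D$. Hence $u(A)=0$ or $u(A)\ge1/(d!D^d)$. It follows that $S_k(a)=O(1/k)$, so (4) applies. It also follows that $p\le Tp_k$ for a fixed $T$. If $\phi(0)<\infty$, convexity gives $|\phi(t)|\le C|t-1|$ on $[0,T]$, which proves (1). □

We turn to the construction for Theorem 2. The body will have infinitely many rational facets accumulating at a badly approximable point. Let $d\ge2$ and $1/d\le\tau\le1$, and fix $\xi$ satisfying (6). With $\mathcal V=\{\pm e_1,\dots,\pm e_{d-1}\}$, put
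$$h(x)=\sum_{l=1}^d(\xi_l-x_l),\qquad r(x)=\max_{v\in\mathcal V}v\cdot(x-\xi),$$
so that
$$|x-\xi|\le C\,(r(x)+|h(x)|). \tag{9}$$
Define
$$\rho_i=4^{-i},\qquad \sigma_i=\frac1i-\frac1{i+1},\qquad t_i=\frac12\sum_{j\ge i}\sigma_j\rho_j,\qquad F_i(s)=\frac si-t_i .$$
Then $0<t_i\le\rho_i/i^2$ and
$$F_i(s)-F_{i+1}(s)=\sigma_i(s-\rho_i/2). \tag{10}$$

The model facets are the zero sets of
$$L^0_{iv}(x)=h(x)-F_i(v\cdot(x-\xi)),\qquad v\in\mathcal V .$$
Let $y_i^0$ be the point of the line $\xi+\rho_ie_1+\mathbb Re_d$ at which $L^0_{ie_1}$ vanishes. Then $|y_i^0-\xi|\le C\rho_i$. Put
$$N_i=\rho_i^{-d/(d+1)},\qquad H_i=i^4N_i^\tau .$$
The next lemma replaces the model facets and points by rational ones. Its proof uses the lattice interpretation of (6) due to Dani (1985). Constants do not depend on $i$.

**Lemma 4** *For all large $i$ there are affine functions $L_{iv}$, $v\in\mathcal V$, a positive integer $q_i\le2i^4N_i$ and a point $y_i\in q_i^{-1}\mathbb Z^d$ such that*

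*(a) $kH_iL_{iv}(z/k)\in\mathbb Z$ for all $k\ge1$ and $z\in\mathbb Z^d$;*

*(b) $|L_{iv}(x)-L^0_{iv}(x)|\le i^{-3}(\rho_i+|x-\xi|)$ for all $x\in\mathbb R^d$;*

*(c) $|y_i-y_i^0|\le i^{-3}\rho_i$ and $0<q_iL_{ie_1}(y_i)\le CN_i^{-\tau}$.*

**Proof.** The map $G(k,z)=(k/N_i,\ N_i^{1/d}(z-k\xi))$ has determinant 1. The nonzero vectors of $\Lambda=G\mathbb Z^{d+1}$ have length at least $c$. This follows from (6) when $0<|k|<N_i$, and is clear otherwise. Let $R$ be given by (B), and put $M=H_iN_i^{-1/d}\ge i^4$.

Associate with $\ell\in\mathbb R^{d+1}$ the affine function $L(x)=\ell\cdot(\rho_i,x-\xi)$. Then
$$kH_iL(z/k)=M\ell\cdot G(k,z).$$
The vectors $\ell^0_v$ associated with $L^0_{iv}$ are bounded. Conditions (a) and (b) hold if $M\ell_v\in\Lambda^*$ and $|\ell_v-\ell^0_v|\le i^{-3}$. For $v\ne e_1$, take $M\ell_v\in\Lambda^*$ within distance $R$ of $M\ell_v^0$.

Next choose $w=G(q_i,z_i)\in\Lambda$ within distance $R$ of $w^0=i^4(1,(y_i^0-\xi)/\rho_i)$, and put $y_i=z_i/q_i$. Since $w=(q_i/N_i)(1,(y_i-\xi)/\rho_i)$, we get
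$$q_i/N_i=i^4+O(1),\qquad |y_i-y_i^0|=O(i^{-4}\rho_i).$$
As $\ell^0_{e_1}\cdot w^0=0$, the orthogonal projection $\ell'$ of $\ell^0_{e_1}$ on $w^\perp$ differs from $\ell^0_{e_1}$ by $O(i^{-4})$. Take $M\ell_{e_1}\in\Lambda^*$ within distance $R$ of $M\ell'+2Rw/|w|$. Then $|\ell_{e_1}-\ell^0_{e_1}|=O(i^{-4})$ and
$$q_iH_iL_{ie_1}(y_i)=M\ell_{e_1}\cdot w\in[R|w|,\,3R|w|].$$
Since $|w|\asymp i^4$, (c) follows. □

**Lemma 5** *For sufficiently large $i_0$, put $L=\inf_{i\ge i_0,\,v\in\mathcal V}L_{iv}$ and $K=\{x\in[0,1]^d:L(x)\ge0\}$. Then $K$ is a convex body with the following properties.*

*(i) For each $i\ge i_0$, some cell of $\mathcal P_{q_i}$ has $0<u(A)\le CN_i^{-d\tau}$.*

*(ii) If $k\ge2$ and $A\in\mathcal B_k$ has lower corner $x$, then*
$$u(A)\ge c\,(\ln k)^{-5d}\,|x-\xi|^{d\alpha},\qquad\text{where }\alpha=\frac{\tau d}{d+1}.$$

**Proof.** By (b), all partial derivatives of all $L_{iv}$ lie in $[-2,-1/2]$, so (7) applies.

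(i) Let $(j,v)\ne(i,e_1)$ and $l=\min\{i,j\}$. For $j\ne i$, summing (10) gives
$$L^0_{jv}(y_i^0)\ge F_i(\rho_i)-F_j(\rho_i)\ge\sigma_l\rho_l/4 .$$
For $j=i$ the same bound follows from $L^0_{iv}(y_i^0)\ge\rho_i/i$. By (b) and (c),
$$|L_{jv}(y_i)-L^0_{jv}(y_i^0)|\le Cl^{-3}\rho_l .$$
For large $i_0$ we thus have $L_{jv}(y_i)\ge\sigma_i\rho_i/8$ and $y_i\in(0,1)^d$. With (c) this gives $0<q_iL(y_i)\le CN_i^{-\tau}$. So the compact convex set $K$ has interior points, and (7) proves (i).

(ii) Here $L(x)>0$, and $s=|x-\xi|\ge ck^{-1-1/d}$ by (6). Let $i\ge i_0$ be the least index with $i\rho_i\le s$. Then $t_i\le i^{-3}s$. With constants depending on $i_0$, we also have $i\le C\ln k$ and $\rho_i\ge cs/i$.

For $j\le i$, property (a) gives
$$kL_{jv}(x)\ge1/H_j\ge1/H_i\ge ci^{-5}s^\alpha .$$

To handle $j>i$, put $\zeta=h(x)-r(x)/i+3i^{-3}s$. For the $v$ attaining $r(x)$, (b) yields $\zeta\ge L_{iv}(x)>0$. Hence $|h(x)|\le\zeta+r(x)+3i^{-3}s$. For large $i_0$, (9) then gives $s\le C(\zeta+r(x))$ with $C$ depending only on $d$. Therefore, for $i_0$ large, all $j>i$ and all $v$,
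$$L_{jv}(x)\ge h(x)-\frac{r(x)}{i+1}-2i^{-3}s=\zeta+\sigma_ir(x)-5i^{-3}s\ge ci^{-2}s .$$
Finally, $ks\ge cs^{1/(d+1)}\ge cs^\alpha$. The two cases together give $kL(x)\ge c(\ln k)^{-5}s^\alpha$, and (7) proves (ii). □

**Proof of Theorem 2.** By Theorem 1 and (3), $a^*(K)=\infty$ for rational polytopes and $a^*(K)\le d+2$ for all other bodies. It remains to attain every value in $[2,d+2]$ and to prove the last assertion.

For $K=[0,\theta]\times[0,1]^{d-1}$ with irrational $\theta$, we have $S_k(a)=k^{-1}\{k\theta\}^{2-a}$. Let $d_j$ be the denominators of the convergents of $\theta$. Then $\{k\theta\}>1/(2d_{j+1})$ for $d_j\le k<d_{j+1}$, and $\{d_j\theta\}<1/d_{j+1}$ for every second $j$. For any $\lambda\ge1$, choosing the partial quotients so that $d_{j+1}\asymp d_j^\lambda$ gives $a^*(K)=2+1/\lambda$. Choosing $d_{j+1}\ge d_j^{\,j}$ gives $a^*(K)=2$. This covers $[2,3]$.

For $d\ge2$ we show that the body of Lemma 5 has $a^*(K)=2+1/\tau$, which covers $[3,d+2]$. If $a>2+1/\tau$, part (i) gives, for large $i$,
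$$S_{q_i}(a)\ge c\,(i^4N_i)^{-d}N_i^{d\tau(a-2)}\to\infty .$$

Now let $a\le2+1/\tau$, so that $\gamma=d\alpha(a-2)<d$. By part (ii), a cell of $\mathcal B_k$ whose lower corner is at distance $s$ from $\xi$ contributes at most $C(\ln k)^Ck^{-d}s^{-\gamma}$ to $S_k(a)$. We distinguish three ranges of $s$.

- There are $O(k^{d-1})$ cells with $s\ge k^{-1/d}$. They contribute $O((\ln k)^Ck^{-1+\gamma/d})=o(1)$.
- The cells with $1/(2k)\le s<k^{-1/d}$ obey the same bound, because a dyadic shell of radius $s$ contains $O((ks)^d)$ corners.
- At most one cell has $s<1/(2k)$. By (6) it contributes $O((\ln k)^Ck^{-d+d\tau(a-2)})$, which is $o(1)$ if $a<2+1/\tau$.

Hence $a^*(K)=2+1/\tau$.

For the last assertion, take $\tau=1/d$ if $d\ge2$, and the interval with $\lambda=1$ if $d=1$. For $a<d+2$ apply (4). For $a=d+2$, all cells but one contribute $o(1)$ in total to (4). The remaining cell contributes at most $Cm^{-1}(n/m)^d=C(n/k^{d+1})^d\to0$. □

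## Appendix

The set $\mathcal K$ in Theorem 1 may be sparse, so one might hope to avoid it by a careful choice of $k$. For curved supports this is impossible. For $d\ge2$ put
$$a_d=\frac{2d}{d-1},\qquad \mu=\frac{d(d-1)}{d+1}.$$
Call $K$ *curved* if some nonempty relatively open part of $\partial K$ is $C^2$ with positive Gauss curvature.

**Theorem 3** *(i) Let $P$ satisfy the $K$-assumptions with $K$ curved, and let $a\ge a_d$. Then*
$$I_a(P,P_k)\ge c\,k^{\mu(a-a_d)}\qquad\text{for all large }k.$$
*If $m_n^{2d/(d+1)}=O(n)$, then also $I_a(P,\widetilde P_n)=\Omega_P(k_n^{\mu(a-a_d)})$.*

*(ii) For $d\ge3$ there are a curved body $K$ and a subsequence of the $k$ along which $I_a(P,P_k)\to0$ for all $a<a_d$ and all $P$ nearly uniform on $K$.*

**Remark 4** The growth condition in (i) follows from (2). For $d\ge3$, part (i) covers $I_3$. We leave open whether $a_2=4$ is sharp.

Both proofs use the scales
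$$w=k^{1/(d+1)},\qquad \Delta=w^{1-d}=w^2/k .$$
The counting in part (i) follows the idea by which Bárány and Larman (1998) found $ck^\mu$ vertices in the integer hull of a ball.

**Proof of Theorem 3(i).** The Gauss map is open on the curved piece, so we may shrink the piece until no coordinate of the normal vanishes. After reflections $x_l\mapsto1-x_l$, the body is locally given by $x_d\le f(y)$, with $y$ in a ball of $\mathbb R^{d-1}$. We may assume that the partial derivatives of $f$ and the eigenvalues of its Hessian lie in $[-C,-c]$. In particular, $\nabla f$ has a Lipschitz inverse. Let $U$ be a smaller concentric ball.

For $y\in U$, the map
$$G_y(z,z_d)=\big(z/w,\ (z_d-\nabla f(y)\cdot z)/\Delta\big),\qquad (z,z_d)\in\mathbb R^{d-1}\times\mathbb R,$$
has determinant 1. If $G_y\mathbb Z^d$ has a nonzero vector shorter than $\varepsilon<1/2$, then $\|\nabla f(y)\cdot z\|<\varepsilon\Delta$ for some integer vector with $0<|z|<\varepsilon w$. For each $z$ this confines $y$ to a set of measure at most $C\varepsilon\Delta$. The union of these sets has measure at most $C(\varepsilon w)^{d-1}\varepsilon\Delta=C\varepsilon^d$. Fix $\varepsilon$ so that this is at most $|U|/2$, and take $R$ from (B).

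For every remaining $y$ and every $T$, (B) supplies $(z,z_d)\in\mathbb Z^d$ with
$$|z-ky|\le Rw,\qquad |z_d-kf(y)-\nabla f(y)\cdot(z-ky)+T\Delta|\le R\Delta .$$
By Taylor's formula, $kf(z/k)$ differs from $kf(y)+\nabla f(y)\cdot(z-ky)$ by at most $C_1R^2\Delta$. With $T=R+C_1R^2+1$ we obtain
$$\Delta\le kf(z/k)-z_d\le2T\Delta .$$
By (7), the cell with lower corner $(z,z_d)/k$ has $u(A)\asymp\Delta^d=k^{-\mu}$. One cell arises from a set of $y$ of measure at most $C(w/k)^{d-1}=Ck^{-\mu}$. So there are at least $ck^\mu$ such cells, and Lemma 1 applies with $v_k=k^{-\mu}$. □

For part (ii), let $\mathcal F$ be a small open ball in $C^2([0,1]^{d-1})$ about the function $\frac34-\frac1{4d}\sum_l(y_l+y_l^2)$. Its members take values in $(0,1)$, and their partial derivatives and Hessian eigenvalues lie in $[-C,-c]$. Put $b=d(a_d-2)$. For $d\ge3$ we have $2<b\le3$ and $\Delta^{1-b}=k$. Define
$$U_k(f)=k^{-d}\sum_{z\in\{0,\dots,k-1\}^{d-1}}\|kf(z/k)\|^{-b}\in(0,\infty].$$
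We move the graph of $f$ away from the grid points by maximizing a product. This device comes from the proofs of plank theorems by Ortega-Moreno (2021) and Zhao (2022).

**Lemma 6** *Let $d\ge3$, $f\in\mathcal F$ and $0<\varepsilon<1$. For every large $k$ there is $g$ with $\|g-f\|_{C^2}\le C\varepsilon+1/k$ and $U_k(g)\le C\varepsilon^{-b}\ln k$, where $C$ does not depend on $\varepsilon$.*

**Proof.** Take a smooth $\psi\ge0$ supported in $[-1,1]^{d-1}$ whose integer translates sum to 1. For $j\in\mathbb Z^{d-1}$, let $W_j$ be the set of $z\in\{0,\dots,k-1\}^{d-1}$ with $|z/w-j|_\infty\le1$. We use only those $j$ for which $W_j\ne\emptyset$. For $t\in[0,1]$ and $\omega_j\in[-1,1]$ put
$$g(y)=f(y)+\frac1k\Big(t+\varepsilon\Delta\sum_j\omega_j\psi(ky/w-j)\Big).$$
The $C^2$ bound holds because $\Delta k=w^2$.

*Choice of $t$.* Call $z$ *close* if $\|kf(z/k)+t\|\le2\Delta$, and let $n_j$ count the close points of $W_j$. For all other points, $\|kg(z/k)\|\ge\frac12\|kf(z/k)+t\|$. Their contribution to $U_k(g)$ is thus bounded, for all $\omega$, by a function of $t$ with integral at most $Ck^{-1}\Delta^{1-b}=C$. Also $\int_0^1n_j\,dt\le Cw^{d-1}\Delta=C$.

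Let $N(\eta)$ count the $z\in\mathbb Z^{d-1}$ with $|z|_\infty\le2w$ and $\|\eta\cdot z\|\le C_2\Delta$. For $C_2$ large, Taylor's formula applied to differences of close points shows that $n_j\le N(\nabla f(y))$ whenever $y\in[0,1]^{d-1}$ and $|ky/w-j|_\infty\le2$. These sets of $y$ have measure at least $c(w/k)^{d-1}$ and bounded overlap. Since $N$ is periodic and $\nabla f$ is bounded with Lipschitz inverse,
$$\int_0^1\sum_jn_j^3\,dt\le C(k/w)^{d-1}\int_{[0,1]^{d-1}}N(\eta)^2\,d\eta .$$

Expand $N^2$ as a sum over pairs of vectors. Nonparallel vectors define independent events, and such pairs contribute $O(w^{2d-2}\Delta^2)=O(1)$. Pairs containing $0$ contribute $O(1)$. Since $d\ge3$, the number of parallel nonzero pairs is at most
$$C\sum_{0<|z|_\infty\le2w}(w/|z|)^2\le Cw^{d-1}\ln k,$$
and each contributes $O(\Delta)$. By Markov's inequality we can therefore fix $t$ so that the points which are not close contribute at most $C$ to $U_k(g)$, and
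$$\sum_jn_j^3\le Ck^{d-1}\Delta\ln k. \tag{11}$$

*Choice of $\omega$.* For close $z$, let $\ell_z(\omega)$ be $kg(z/k)$ minus the integer nearest to $kf(z/k)+t$. This is a nonconstant affine function of $\omega$, and $|\ell_z|=\|kg(z/k)\|$ for large $k$. Choose $\omega$ to maximize $|\Pi|$, where
$$\Pi(\omega)=\prod_j(1-\omega_j^2)^{n_j}\prod_{z\text{ close}}\ell_z(\omega).$$
The maximum is positive.

Fix $j$ with $n_j\ge1$ and vary only $\omega_j$. Then $\Pi=(1-\omega_j^2)^{n_j}\pi(\omega_j)$, where $\pi$ is a polynomial of degree at most $n_j$. Chebyshev's growth inequality gives $\max_{[-1,1]}|\pi|\le4^{n_j}\max_{[-1/2,1/2]}|\pi|$. Hence the maximizer has $1-\omega_j^2\ge3/16$, and $\Pi'=0$ there.

The function $\Pi(\cos\vartheta)$ is a trigonometric polynomial of degree at most $3n_j$. By Bernstein's inequality, its second derivative is bounded by $9n_j^2\max|\Pi|$. At the maximizer this reads $(1-\omega_j^2)|\Pi''|\le9n_j^2|\Pi|$. As $\Pi$ is a product of real affine factors,
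$$\sum_{z\text{ close}}\Big(\frac{\varepsilon\Delta\,\psi(z/w-j)}{\ell_z}\Big)^2\le-(\ln|\Pi|)''=-\frac{\Pi''}{\Pi}\le48n_j^2 .$$
Each $z$ has $\psi(z/w-j)\ge3^{-d}$ for some $j$. Using $2<b\le3$ and (11), we conclude that
$$k^{-d}\sum_{z\text{ close}}|\ell_z|^{-b}\le Ck^{-d}(\varepsilon\Delta)^{-b}\sum_jn_j^3\le C\varepsilon^{-b}\ln k .\qquad\square$$

**Proof of Theorem 3(ii).** For each $k_0$, the set of $f\in\mathcal F$ with $U_k(f)<(\ln k)^2$ for some $k\ge k_0$ is open. By Lemma 6 it is dense. Baire's theorem gives $f\in\mathcal F$ with $U_k(f)<(\ln k)^2$ for infinitely many $k$.

The body $K=\{(y,x_d):0\le x_d\le f(y)\}$ is curved. Each vertical column of cells contains a bounded number of members of $\mathcal B_k$. By (7), those above $z/k$ satisfy $u(A)\ge c\|kf(z/k)\|^d$. Hence $S_k(a_d)\le CU_k(f)$.

Write $a=2+\lambda(a_d-2)$ with $0\le\lambda<1$. Along the subsequence, Hölder's inequality gives
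$$S_k(a)\le S_k(2)^{1-\lambda}S_k(a_d)^\lambda\le Ck^{\lambda-1}(\ln k)^{2\lambda}\to0 .$$
Now apply (3). □

## References

Bárány, I. (2008) *Random points and lattice points in convex bodies*, Bull. Amer. Math. Soc. 45, pp. 339-365.

Bárány, I. and Larman, D. G. (1998) *The convex hull of the integer points in a large ball*, Math. Ann. 312, pp. 167-181.

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992) *Distribution estimation consistent in total variation and in two types of information divergence*, IEEE Trans. Inform. Theory 38, pp. 1437-1454.

Berlinet, A., Vajda, I. and van der Meulen, E. C. (1998) *About the asymptotic accuracy of Barron density estimates*, IEEE Trans. Inform. Theory 44, pp. 999-1009.

Cassels, J. W. S. (1959) *An Introduction to the Geometry of Numbers*, Springer, Berlin.

Dadush, D., Dey, S. S. and Vielma, J. P. (2010) *On the Chvátal-Gomory closure of a compact convex set*, arXiv:1011.1710.

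Dani, S. G. (1985) *Divergent trajectories of flows on homogeneous spaces and Diophantine approximation*, J. Reine Angew. Math. 359, pp. 55-89.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E. C. (1998) *Distribution estimates consistent in χ²-divergence*, Statistics 32, pp. 31-57.

Hobza, T. *On the consistency in divergence for a class of nonparametric distribution estimates*, Institute of Information Theory and Automation, Prague.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015) *On learning distributions from their samples*, Proc. 28th Conference on Learning Theory, pp. 1066-1100.

Macbeath, A. M. (1952) *A theorem on non-homogeneous lattices*, Ann. of Math. 56, pp. 269-293.

Ortega-Moreno, O. (2021) *An optimal plank theorem*, Proc. Amer. Math. Soc. 149, pp. 1225-1237.

Rockafellar, R. T. (1970) *Convex Analysis*, Princeton University Press.

Schmidt, W. M. (1980) *Diophantine Approximation*, Lecture Notes in Math. 785, Springer, Berlin.

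Thurston, W. P. (1986) *A norm for the homology of 3-manifolds*, Mem. Amer. Math. Soc. 59, no. 339, pp. 99-130.

Zhao, Y. (2022) *Exploring a planet, revisited*, Amer. Math. Monthly 129, pp. 678-680.
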